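# Lower Bounds on the Accuracy of Deterministic Finite-Difference Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how much negative curvature can be hidden from a deterministic method by errors in its function and gradient evaluations. Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz Hessian, and let its values and gradients carry worst-case errors $\nu$ and $\delta$. If the admissible initial gap is large enough, no deterministic method making $N\le\exp(n^c)$ evaluations can guarantee $\lambda_{min}(\nabla^2 f(x))\ge-\epsilon_H$ for $\epsilon_H$ below $\min\{n^{1/2}(L\delta)^{1/2},\,n^{3/4}(L^2\nu)^{1/3}\}/(\log N)^C$. Finite-difference cubic regularization, with known $L$ and error levels, attains this bound without the logarithm. Both exponents are cases of one law for derivatives of every order. For example, if the $r$-th derivative is Lipschitz, the optimal dimension factor for estimating it deterministically from noisy values is $n^{(1+1/2+\dots+1/r)/2}$, again up to powers of $\log N$ and for $N\le\exp(n^c)$. Determinism is essential: $n+1$ gradients on a randomly rotated simplex give, with high probability, a Hessian approximation whose truncation error is independent of $n$.

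**Keywords** Nonconvex Optimization · Finite-Differences · Inexact Oracles · Lower Bounds

## 1 Introduction

The Cubic Regularization of Newton's Method (CNM) [16] finds approximate second-order stationary points of functions with Lipschitz continuous Hessians. When Hessians are unavailable, they can be replaced by differences of gradients [4]. Grapiglia, Gonçalves and Silva [10] proved that such a method reaches a point with

$$\|\nabla f(x)\|\le\epsilon_g\quad\text{and}\quad\lambda_{min}(\nabla^2f(x))\ge-\epsilon_H\tag{1}$$

in $\mathcal O(n\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ function and gradient evaluations. For the first condition in (1), the factor $n$ was later reduced to $n^{1/2}$ [6] and, up to logarithms, to $n^{1/3}$ [1]. A lower bound of the latter order is given in [19].

The dimension enters [10] in a second way. Lemma 3 of that paper bounds the error of the forward-difference Hessian $B$ with stepsize $h$ by

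$$\|B-\nabla^2f(x)\|\le\tfrac12\sqrt n\,Lh,\tag{2}$$

and so the method scales its stepsize by $n^{-1/2}$. A small stepsize amplifies evaluation errors (see, e.g., [2, 3]). If gradients have error $\delta$, the resulting bound on the Hessian error is at best of order $\sqrt{nL\delta}$. It is natural to ask whether another stencil, adaptive sampling or many more evaluations can do better.

In this paper, we show that they cannot, apart from powers of $\log N$, as long as the method is deterministic and makes $N\le\exp(n^c)$ calls. In this range we obtain the following results.

- The factor $\sqrt n$ in (2) is unavoidable for every deterministic choice of points with spacing $h$, even with exact values and gradients (Corollary 1).
- With noisy evaluations and a large enough initial gap, the smallest attainable $\epsilon_H$ is given by the middle column of Table 1 (Theorem 3 and Corollary 2). The exponent $3/4$ is reached by nesting two differences with different stepsizes. The single-stepsize formula in [6, Lemma 3.3] has the factor $n$.
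- For derivatives of arbitrary order, the optimal dimension exponents are given by harmonic sums (Theorem 2).

| Oracle | Deterministic (this paper) | Randomized [11] |
|---|---|---|
| Gradients with error $\delta$ | $n^{1/2}(L\delta)^{1/2}$ | $n^{1/4}(L\delta)^{1/2}$ |
| Values with error $\nu$ | $n^{3/4}(L^2\nu)^{1/3}$ | $n^{1/3}(L^2\nu)^{1/3}$ |

**Table 1** Attainable $\epsilon_H$, ignoring logarithms. The middle column is both an upper and a lower bound.

The closest earlier work is that of Jin, Liu, Ge and Jordan [11]. Assuming also a Lipschitz gradient, they reached the last column of Table 1 by randomized smoothing, and showed that the entry for values is optimal for polynomially many calls; see also [9]. A dimension-free lower bound of order $\sqrt\delta$ appears in [20]. For exact oracles, Dragomir *et al.* [7] showed that a deterministic method may need $\Omega(n)$ calls to leave a saddle point. Hiding a direction orthogonal to all queries is possible only while $N<n$, whereas here $N$ may be superpolynomial in $n$. To our knowledge, the lower bounds in the middle column are new. We also show that the randomized entry for gradients is reached by CNM with $n+2$ calls per iteration, without a Lipschitz gradient.

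Our construction uses several classical tools: a resisting oracle [15], a random direction nearly orthogonal to all differences of query points [12], and Whitney's blending of Taylor polynomials [18] with Shepard's weights [17]. That partitions of unity on $N$ points need lose only logarithms is familiar from Lipschitz extension [13]. The new step is to erase one Taylor coefficient at a time, each on its own length scale, while controlling the function in a norm stretched along the hidden direction.

Section 2 builds the hard functions. Section 3 derives the lower bounds, and Section 4 gives variants of CNM that attain them.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the norm it induces on multilinear forms, and $D^lf$ for the $l$-th derivative, with $D^0f=f$. The canonical basis is $e_1,\dots,e_n$. The letters $c,C$ denote positive constants that depend only on the smoothness order $r$ and may change from line to line. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$.

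## 2 Problem Formulation and Auxiliary Results

For an integer $r\ge1$, let $\mathcal F_r(L)$ be the set of functions $f\in C^r(\mathbb R^n)$ for which $D^rf$ is $L$-Lipschitz. We study the minimization of $f$ from a starting point $x_0$ under two assumptions:

**A1** $f\in\mathcal F_2(L)$.

**A2** $f(x_0)-\inf f\le\Delta<\infty$.

An *oracle of accuracy* $(\delta_0,\dots,\delta_{q-1})$ returns, at a query point $x$, approximations of $D^jf(x)$ with errors at most $\delta_j\in(0,\infty]$, for $j<q$. The value $\delta_j=\infty$ means that $D^jf$ is unavailable, and at least one $\delta_j$ is assumed finite. A *deterministic method* chooses each query, and its output, as an arbitrary function of the problem parameters and of the previous answers.

Our lower bounds for noisy data use the *flushing oracle*. It returns $0$ in place of $D^jf(x)$ when $\|D^jf(x)\|\le\delta_j$, and the exact derivative otherwise.

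For $0\le p\le q\le r$, define

$$\alpha(p,q):=\frac12\sum_{j=p}^{q-1}\frac1{r-j}.\tag{3}$$

Throughout this section, $Z=\{z_1,\dots,z_N\}\subset\mathbb R^n$ is fixed and

$$m:=(r+1)^2+\lceil\log_2N\rceil.$$

We write $a\lesssim b$ when $a\le m^Cb$. Since $m\ge4$, this notation absorbs constants depending on $r$.

**Lemma 1** *There is a unit vector $v$ such that the norm $\|e\|_v:=\max\{\|e\|,\sqrt n\,|\langle v,e\rangle|\}$ satisfies $\|z_i-z_k\|_v\le2\sqrt m\,\|z_i-z_k\|$ for all $i,k$.*

*Proof* Let $v$ be uniform on the unit sphere. For a fixed unit vector $e$, the event $|\langle v,e\rangle|>2\sqrt{m/n}$ has probability at most $2e^{-2m}$. A union bound over the pairs gives a failure probability of at most $N^2e^{-2m}<1$. □

Fix such a $v$, and let $\|\cdot\|_v$ also denote the induced norm on multilinear forms. Since $\|e\|\le\|e\|_v\le\sqrt n\|e\|$, every $l$-linear form $A$ satisfies

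$$\|A\|_v\le\|A\|\le n^{l/2}\|A\|_v.\tag{4}$$

Put $\rho(x):=\min_i\|x-z_i\|_v$. For a *scale* $s>0$, define

$$d_i(x):=(s^2+\|x-z_i\|^2)^{1/2},\qquad d:=\min_id_i,\qquad W:=\sum_id_i^{-2m},\qquad \pi_i:=\frac{d_i^{-2m}}W.$$

The weights $\pi_i$ are smooth and sum to one. Moreover, $d\ge s$, with equality on $Z$.

**Lemma 2** *For $0\le l\le r+1$ and $0\le\gamma\le(r+1)^2$,*

$$\sum_i\|D^l\pi_i\|\,(d_i/d)^\gamma\lesssim d^{-l}.\tag{5}$$

*Furthermore, $\tilde d:=W^{-1/(2m)}$ satisfies $d/\sqrt2\le\tilde d\le d$ and $\|D^l\tilde d\|\lesssim d^{1-l}$.*

*Proof* Suppose that, at some point, a positive function $\phi$ satisfies $\|D^a\phi\|\lesssim\phi\,t^{-a}$ for $1\le a\le r+1$. By the chain rule, $\|D^l(\phi^\kappa)\|\lesssim\phi^\kappa t^{-l}$ at that point whenever $|\kappa|\le m$.

Taking $\phi=d_i^2$, $t=d_i$ and $\kappa=-m$, we get $\|D^l(d_i^{-2m})\|\lesssim d_i^{-2m}d^{-l}$. Hence the same observation applies to $\phi=W$ with $t=d$. The choice $\kappa=-1$ and the Leibniz rule give $\|D^l\pi_i\|\lesssim\pi_id^{-l}$. The choice $\kappa=-1/(2m)$ gives the claims about $\tilde d$, because $d^{-2m}\le W\le2^md^{-2m}$.

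It remains to bound $\sum_i\pi_i(d_i/d)^\gamma$. The terms with $d_i\le2d$ sum to at most $2^\gamma$. Every other term is at most $(d/d_i)^{2m-\gamma}\le2^{-m}\le1/N$. This proves (5). □

The next lemma is the main step. It makes the derivatives of order below $j$ small on $Z$, at a cost to the derivative of order $r+1$ that does not depend on $n$.

**Lemma 3** *Let $1\le j\le r$, $0\le\gamma\le r^2$, $S>0$ and $s:=n^{-1/(2(r+1-j))}S$. Suppose that $F\in C^\infty(\mathbb R^n)$ satisfies*

$$\|D^lF(x)\|_v\lesssim n^{-j/2}S^{r+1-l}\,(1+\rho(x)/S)^\gamma\tag{6}$$

*for all $x$ and $j\le l\le r+1$. If $\gamma>0$, suppose that (6) also holds for $l<j$. Let $T_i$ be the Taylor polynomial of $F$ of degree $j-1$ at $z_i$. With the weights of scale $s$, set*

$$F^+:=F-\sum_i\pi_iT_i.$$

*Then, for all $x$,*

$$\|D^lF^+(x)\|_v\lesssim n^{-(j-1)/2}s^{r+1-l}\,(1+\rho(x)/s)^{\gamma+j},\qquad0\le l\le r+1,\tag{7}$$

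$$\|D^l(F^+-F)(x)\|\lesssim d(x)^{r+1-l},\qquad j\le l\le r+1.\tag{8}$$

*Proof* Put $R_i:=F-T_i$, so that $F^+=\sum_i\pi_iR_i$. Note that $s\le S$ and $n^{-1/2}S^{r+1-j}=s^{r+1-j}$.

The derivatives of $R_i$ of order below $j$ vanish at $z_i$, and $D^aR_i=D^aF$ for $a\ge j$. On the segment from $z_i$ to $x$ we have $\rho\le\|x-z_i\|_v$. Thus, Taylor's formula and (6) with $l=j$ give, for $a\le j$,

$$\|D^aR_i(x)\|_v\lesssim n^{-(j-1)/2}s^{r+1-j}\,\|x-z_i\|_v^{\,j-a}\,(1+\|x-z_i\|_v/S)^\gamma.\tag{9}$$

For $a>j$, we use (6) with $l=a$ and $S^{j-a}\le s^{j-a}$. In both cases,

$$\|D^aR_i(x)\|_v\lesssim n^{-(j-1)/2}s^{r+1-a}\,(1+\|x-z_i\|_v/s)^{\gamma+j}.\tag{10}$$

Let $z_k$ attain $\rho(x)$. By Lemma 1,

$$\|x-z_i\|_v\le\rho(x)+\|z_k-z_i\|_v\lesssim\rho(x)+d_i(x).$$

Since $d(x)\le s+\rho(x)$, it follows that

$$1+\|x-z_i\|_v/s\lesssim(1+\rho(x)/s)\,d_i(x)/d(x).$$

Insert this in (10) and apply the Leibniz rule to $\sum_i\pi_iR_i$. By (4), (5) and $d\ge s$, we obtain (7).

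For (8), we first show that, for all $i,k$ and $t:=\|z_i-z_k\|$,

$$\|D^a(T_i-T_k)(z_i)\|\lesssim(s+t)^{r+1-a},\qquad0\le a<j.\tag{11}$$

The left-hand side equals $\|D^aR_k(z_i)\|$. We consider two cases.

- If $\gamma=0$ or $t\le S$, the last factor of (9), applied to $R_k$ at $z_i$, is $\lesssim1$ by Lemma 1. Since $a\le j-1$, inequalities (4) and (9) give $\|D^aR_k(z_i)\|\lesssim s^{r+1-j}t^{j-a}$, which implies (11).
- If $\gamma>0$ and $t>S$, then (6) holds for $l<j$. On $Z$ we have $\rho=0$, so (4) gives $\|D^lF\|\lesssim S^{r+1-l}\le t^{r+1-l}$ at both $z_i$ and $z_k$. Expanding $T_k$ about $z_k$, we see that $D^aT_i(z_i)$ and $D^aT_k(z_i)$ each have norm $\lesssim t^{r+1-a}$. Again (11) follows.

Now fix $x$, and let $z_k$ be a point of $Z$ nearest to $x$ in the Euclidean norm. Then $s+\|z_i-z_k\|\le3d_i(x)$ for every $i$. Expanding the polynomial $T_i-T_k$ about $z_i$ and using (11), we get

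$$\|D^a(T_i-T_k)(x)\|\lesssim d_i(x)^{r+1-a},\qquad0\le a\le r+1.$$

Keeping $k$ fixed, write

$$F-F^+=T_k+\sum_i\pi_i(T_i-T_k).$$

For $l\ge j$ we have $D^lT_k=0$. The Leibniz rule and (5) now give (8). □

Applying Lemma 3 repeatedly, we obtain the functions behind all of our lower bounds.

**Theorem 1** *Let $1\le q\le r$ and $L,h>0$. There is $C=C(r)$ such that, if $n\ge m^C$, then there are a unit vector $v$ and a compactly supported $f\in C^\infty(\mathbb R^n)$ with*

$$\|D^lf(x)\|\le Lh^{r+1-l},\qquad x\in\mathbb R^n,\quad0\le l\le r+1,\tag{12}$$

$$\|D^lf(z)\|\le L\big(n^{-\alpha(l,q)}h\big)^{r+1-l},\qquad z\in Z,\quad0\le l<q,\tag{13}$$

$$D^qf(z)[v,\dots,v]\le-m^{-C}Lh^{r+1-q},\qquad z\in Z.\tag{14}$$

*In particular, $f\in\mathcal F_r(L)$.*

*Proof* By rescaling $f$ and $Z$, we may assume that $L=h=1$. Set $s_j:=n^{-\alpha(j,q)}$. By (3), $s_q=1$ and $s_{j-1}=n^{-1/(2(r+1-j))}s_j$.

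Start from $F_q(x):=\langle v,x\rangle^q/q!$. Since $\|D^qF_q\|_v=n^{-q/2}$ and the higher derivatives vanish, $F_q$ satisfies (6) with $j=q$, $S=1$ and $\gamma=0$. For $j=q,\dots,1$, define $F_{j-1}:=F_j^+$ by Lemma 3 with $S=s_j$. This is legitimate: (7) is hypothesis (6) for the next step, for all $l$, and the exponent $\gamma$ never exceeds $r(r+1)/2\le r^2$. There are at most $r$ steps, so the implied exponents depend only on $r$.

By (8) with $l=r+1$, we have $\|D^{r+1}F_0\|\lesssim1$ on $\mathbb R^n$. At a point $z\in Z$, (8) gives

$$\|D^l(F_{j-1}-F_j)(z)\|\lesssim s_{j-1}^{r+1-l},\qquad j\le l\le r+1.\tag{15}$$

For $l<q$, (4) and (7) give $\|D^lF_l(z)\|\lesssim s_l^{r+1-l}$. Adding (15) for $j=1,\dots,l$, we get

$$\|D^lF_0(z)\|\lesssim s_l^{r+1-l},\qquad l<q.\tag{16}$$

For $l\ge q$, adding (15) for $j=1,\dots,q$ gives

$$\|D^l(F_0-F_q)(z)\|\lesssim s_{q-1}^{r+1-l}.$$

The right-hand side is at most $1$, and it equals $n^{-1/2}$ when $l=q$. Therefore, if $n\ge m^C$ with $C$ large enough,

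$$D^qF_0(z)[v,\dots,v]\ge1/2.\tag{17}$$

We have also shown that all derivatives of $F_0$ of order at most $r$ are $\lesssim1$ on $Z$. By Taylor's formula, they are $\lesssim1$ within distance $5$ of $Z$.

Take $\tilde d$ from Lemma 2 with scale $1$, and set $F:=\chi(\tilde d)F_0$. Since $\tilde d\le1$ on $Z$, we have $F=F_0$ near $Z$. Since $\tilde d\ge d/\sqrt2$, the support of $F$ lies within distance $5$ of $Z$. By Lemma 2 and $d\ge1$, all derivatives of $F$ of order at most $r+1$ are $\lesssim1$ on $\mathbb R^n$. In view of (16) and (17), the function $f:=-m^{-C_1}F$ satisfies (12)–(14) for a large enough $C_1=C_1(r)$. □

## 3 Lower Bounds for Deterministic Methods

From now on, $N\ge3$ bounds the number of oracle calls. We apply Theorem 1 to sets of at most $N+1$ points, for which $m\le(\log N)^C$. Its hypothesis therefore holds when

$$(\log N)^C\le n.\tag{18}$$

We begin with the estimation of a derivative at a given point $\bar x$.

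**Theorem 2** *Let $1\le q\le r$, and consider an oracle of accuracy $(\delta_0,\dots,\delta_{q-1})$. Define*

$$h:=\min_{0\le p<q}n^{\alpha(p,q)}\Big(\frac{\delta_p}L\Big)^{\frac1{r+1-p}},\qquad E:=Lh^{r+1-q}.\tag{19}$$

*(a) If $p$ attains the minimum, a fixed stencil of at most $Cn^{q-p}$ points estimates $D^qf(\bar x)$ with error at most $CE$, for every $f\in\mathcal F_r(L)$.*

*(b) Under (18), every deterministic method with at most $N$ calls has error at least $E/(\log N)^C$ for some $f\in\mathcal F_r(L)$ and the flushing oracle.*

*Proof* (a) Put $h_j:=n^{\alpha(p,j)}(\delta_p/L)^{1/(r+1-p)}$. We show by induction on $j=p,\dots,q$ that $D^jf$ can be estimated at any point with error $CLh_j^{r+1-j}$, using $Cn^{j-p}$ calls. For $j=p$, one call suffices.

Let $j<q$ and $k:=r-j$. Choose $c_0,\dots,c_k$ such that $\sum_ac_aP(a)=P'(0)$ for all polynomials $P$ of degree at most $k$. The map $t\mapsto D^jf(x+te_i)$ has an $L$-Lipschitz $k$-th derivative. Hence, if $G$ denotes the estimate of $D^jf$, then

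$$h_j^{-1}\sum_{a=0}^kc_a\,G(x+ah_je_i)$$

approximates $D^{j+1}f(x)[e_i,\cdot\,]$ with error at most $CLh_j^k$. Assemble these $n$ slices into one form. By the Cauchy–Schwarz inequality, its error is at most $CL\sqrt n\,h_j^{r-j}=CLh_{j+1}^{r-j}$. This completes the induction.

(b) Run the method with all answers equal to zero, and let $Z$ consist of its queries and $\bar x$. Take $f$ from Theorem 1, with $h$ as in (19). By (13), $\|D^lf(z)\|\le\delta_l$ for all $z\in Z$ and $l<q$. By induction on the calls, the flushing oracle gives this same run for both $f$ and $-f$. By (14), their $q$-th derivatives at $\bar x$ differ by at least $2m^{-C}E$. □

*Remark 1* For $q=r$ and function values only, the dimension factor in (19) is $n^{(1+1/2+\dots+1/r)/2}$. Using one stepsize and bounding the $n^r$ entries separately gives $n^{r/2}$. Thus the optimal exponent grows only logarithmically with $r$.

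An optimization method need not estimate any derivative, and it is free to move to a point where the problem is easier. This does not help, because (14) holds at every point of $Z$. Let the oracle have accuracy $(\nu,\delta)$, and define

$$\delta_*:=\min\big\{\delta,\ \sqrt n\,(L\nu^2)^{1/3}\big\}.\tag{20}$$

Note that $\sqrt{nL\delta_*}=\min\{n^{1/2}(L\delta)^{1/2},\,n^{3/4}(L^2\nu)^{1/3}\}$.

**Theorem 3** *Suppose that (18) holds. Consider a deterministic method that makes at most $N$ calls to the flushing oracle of accuracy $(\nu,\delta)$.*

*(a) There is $f$ satisfying A1 and A2 such that every point $x$ queried or returned by the method satisfies*

$$\lambda_{min}(\nabla^2f(x))\le-\frac{\min\{\sqrt{nL\delta_*},\ (L^2\Delta)^{1/3}\}}{(\log N)^C}.$$

*(b) There is $f$ satisfying A1 and A2 such that every such point satisfies*

$$\|\nabla f(x)\|\ge\frac{\min\{\delta_*,\ (L\Delta^2)^{1/3}\}}{(\log N)^C}.$$

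*Proof* Let $Z$ consist of the queries and the output when all answers are zero. Take $r=2$, so that $\alpha(1,2)=1/2$, $\alpha(0,2)=3/4$ and $\alpha(0,1)=1/4$. By (20),

$$L(\delta_*/L)^{3/2}n^{-3/4}\le\nu.\tag{21}$$

For (a), apply Theorem 1 with $q=2$ and $h=\min\{\sqrt{n\delta_*/L},\,(\Delta/(2L))^{1/3}\}$. By (13) and (21), on $Z$ we have

$$\|\nabla f\|\le Lh^2/n\le\delta\quad\text{and}\quad|f|\le Lh^3n^{-9/4}\le\nu.$$

For (b), apply it with $q=1$ and $h=\min\{\sqrt{\delta_*/L},\,(\Delta/(2L))^{1/3}\}$. By (12), (13) and (21), on $Z$ we have

$$\|\nabla f\|\le Lh^2\le\delta\quad\text{and}\quad|f|\le Lh^3n^{-3/4}\le\nu.$$

In both cases, the flushing oracle answers zero throughout the run. Moreover, (12) gives A1 and $f(x_0)-\inf f\le2Lh^3\le\Delta$. The conclusions follow from (14). □

*Remark 2* The function in (a) is smooth and satisfies $\|\nabla^2f\|\le\sqrt{nL\delta_*}$ everywhere. So the bound persists if the gradient is also assumed Lipschitz, with any constant at least this large.

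The same obstruction arises with exact evaluations when the points cannot be taken arbitrarily close together, as on a grid.

**Corollary 1** *Suppose that (18) holds. Consider a deterministic method with at most $N$ calls to an exact oracle for values and gradients. Assume that any two distinct points it queries or returns are at distance at least $\eta$. Then there is a compactly supported $f\in\mathcal F_2(L)$ for which all answers are zero and, at all these points,*

$$\lambda_{min}(\nabla^2f(x))\le-\sqrt n\,L\eta/(\log N)^C.$$

*If the oracle returns only values, the same holds with $n^{3/4}$ in place of $\sqrt n$.*

*Proof* Let $p=1$ in the first case and $p=0$ in the second, and define $Z$ as before. Apply Theorem 1 with $r=q=2$ and $h=n^{\alpha(p,2)}\eta$. By (13), $\|D^lf(z_i)\|\le L\eta^{3-l}$ for $l\le p$. Let $T_i$ be the Taylor polynomial of $f$ of degree $p$ at $z_i$, and subtract from $f$ the function

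$$\sum_i\chi\big(9\|x-z_i\|/\eta\big)\,T_i(x).$$

The summands have disjoint supports and third derivatives of norm at most $CL$. The subtraction cancels the derivatives of order at most $p$ on $Z$ and leaves the Hessians on $Z$ unchanged. Dividing by a constant restores the Lipschitz constant $L$. □

*Remark 3* The functions $f$ and $-f$ give the same answers. Hence, under (18), no deterministic stencil of spacing $h$ containing $x$ improves (2) by more than a power of $\log N$. In this sense, the factor $n^{-1/2}$ in the stepsize rule (32) of [10] is necessary.

## 4 CNM with Noisy Finite-Difference Approximations

We now show that the bounds of Theorem 3 are attained. The first two approximations are standard finite differences, the second obtained by nesting.

**Lemma 4** *Suppose that A1 holds. At any point $x$, one can compute deterministically a vector $g$ and a symmetric matrix $B$ with*

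$$\|g-\nabla f(x)\|\le\hat\delta\quad\text{and}\quad\|B-\nabla^2f(x)\|\le\beta,\tag{22}$$

*where $\beta=2(nL\hat\delta)^{1/2}$, in either of two ways:*

*(a) from $n+1$ gradients with error $\delta$, with $\hat\delta=\delta$;*

*(b) from $2n(n+1)$ values with error $\nu$, with $\hat\delta=\frac76\sqrt n\,(L\nu^2)^{1/3}$.*

*Proof* (a) Each forward difference with stepsize $h$ approximates a column of $\nabla^2f(x)$ with error at most $Lh/2+2\delta/h$. As in [10, Lemma 3], the symmetrized matrix has error at most $\sqrt n\,(Lh/2+2\delta/h)$. Take $h=2\sqrt{\delta/L}$.

(b) A central difference with stepsize $k$ approximates a partial derivative with error at most $Lk^2/6+\nu/k$. With $k=(\nu/L)^{1/3}$, $2n$ values give a gradient with error at most $\hat\delta$. Now apply (a) to these gradients. □

In (b), the outer stepsize is about $n^{1/4}$ times the inner one.

The next lemma removes the factor $\sqrt n$ from (2) by randomization. Regular simplices and random frames have been used for finite differences before [5, 8]; the point here is the dimension-free bound in the spectral norm. Let $u_0,\dots,u_n$ be the unit vertices of a regular simplex centered at the origin, so that

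$$\sum_iu_i=0\quad\text{and}\quad\sum_iu_iu_i^T=\tfrac{n+1}nI.\tag{23}$$

**Lemma 5** *Suppose that A1 holds and $n\ge3$. Let $Q$ be uniform on $SO(n)$, and let $g_i$ approximate $\nabla f(x+hQu_i)$ with error at most $\delta$. The errors may depend on $Q$. Set*

$$A:=\frac n{(n+1)h}\sum_{i=0}^ng_i(Qu_i)^T,\qquad B:=\tfrac12(A+A^T).$$

*Then, with probability at least $1-e^{-n}$,*

$$\|B-\nabla^2f(x)\|\le CLh+\sqrt n\,\delta/h.$$

*Proof* By A1, the map

$$\phi(u):=\nabla f(x+hu)-\nabla f(x)-h\nabla^2f(x)u$$

is $Lh^2$-Lipschitz on the unit ball. Let $\bar\phi$ be its mean over the unit sphere. Let $U$, $R$ and $V$ be the matrices whose columns are $u_i$, $\phi(Qu_i)-\bar\phi$ and $g_i-\nabla f(x+hQu_i)$, respectively. By (23),

$$A-\nabla^2f(x)=\frac n{(n+1)h}(R+V)(QU)^T,\qquad\|U\|^2=\frac{n+1}n.$$

Since $\|V\|\le\sqrt{n+1}\,\delta$, it suffices to prove that $\|R\|\le CLh^2$ with the stated probability.

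Fix a unit vector $a$ and put $\Phi(Q):=\|R^Ta\|$. The Poincaré inequality on the sphere bounds the variance of a $K$-Lipschitz function by $K^2/(n-1)$. Each $Qu_i$ is uniform on the sphere, so

$$\mathbb E\,\Phi^2\le\frac{n+1}{n-1}L^2h^4\le2L^2h^4.$$

Moreover, $\Phi$ is $\sqrt2Lh^2$-Lipschitz in the Frobenius norm of $Q$. A $K$-Lipschitz function on $SO(n)$, $n\ge3$, exceeds its mean by $t$ with probability at most $\exp(-cnt^2/K^2)$ [14, Theorem 5.17]. Hence $\Phi\le CLh^2$ except with probability $e^{-3n}$.

Finally, take a union bound over a $1/2$-net of the sphere with at most $5^n$ points. The norm $\|R\|$ is at most twice the maximum of $\|R^Ta\|$ over this net. □

With $h=n^{1/4}\sqrt{\delta/L}$ and one more call at $x$, Lemma 5 gives (22) with $\hat\delta=\delta$ and $\beta=Cn^{1/4}\sqrt{L\delta}$. Any of the three approximations can be used in the following fixed-parameter form of the method of [10].

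---

**Algorithm 1. CNM with Noisy Finite-Difference Approximations**

**Step 0.** Given $x_0$, $L$, error bounds $\hat\delta$ and $\beta\ge(L\hat\delta)^{1/2}$, and tolerances $\epsilon_g\ge48\hat\delta$ and $\epsilon_H\ge48\beta$, set $t:=0$ and

$$\mu:=\min\big\{\epsilon_H,\max\{\sqrt{24L\epsilon_g},48\beta\}\big\},\qquad\bar\tau:=\min\Big\{\frac{\epsilon_g}\mu,\frac\mu{24L}\Big\},\qquad\sigma:=\frac\mu{\bar\tau}.$$

**Step 1.** Compute $g_t$ and $B_t$ satisfying (22) at $x_t$.

**Step 2.** Compute a global minimizer $y_t$ of $\langle g_t,y\rangle+\frac12\langle B_ty,y\rangle+\frac\sigma6\|y\|^3$, and set $x_{t+1}:=x_t+y_t$.

**Step 3.** If $\|y_t\|\le\bar\tau$, return $x_{t+1}$. Otherwise, set $t:=t+1$ and go to Step 1.

---

Its analysis follows the usual argument for inexact cubic steps [6, 10, 16].

**Theorem 4** *Suppose that A1 and A2 hold and that (22) is satisfied at every iteration. Then Algorithm 1 returns a point satisfying (1) within*

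$$T=\mathcal O\Big(1+\Delta\big(L^{1/2}\epsilon_g^{-3/2}+L^2\epsilon_H^{-3}+\beta\,\epsilon_g^{-2}\big)\Big)\tag{24}$$

*iterations.*

*Proof* By Step 0,

$$\sigma\ge24L,\qquad48\beta\le\sigma\bar\tau=\mu\le\epsilon_H,\qquad48\hat\delta\le\sigma\bar\tau^2\le\epsilon_g.\tag{25}$$

Let $\tau:=\|y_t\|$. A global minimizer satisfies $g_t+B_ty_t+\frac\sigma2\tau y_t=0$ and $B_t+\frac\sigma2\tau I\succeq0$ [16]. Consequently, its model value is at most $-\sigma\tau^3/12$. By A1 and (22),

$$\begin{aligned}f(x_{t+1})-f(x_t)&\le-\tfrac\sigma{12}\tau^3+\tfrac L6\tau^3+\tfrac\beta2\tau^2+\hat\delta\tau,\\ \|\nabla f(x_{t+1})\|&\le\tfrac{\sigma+L}2\tau^2+\beta\tau+\hat\delta,\\ -\lambda_{min}(\nabla^2f(x_{t+1}))&\le(\tfrac\sigma2+L)\tau+\beta.\end{aligned}$$

If $\tau\le\bar\tau$, the last two inequalities and (25) give (1). If $\tau>\bar\tau$, the first inequality and (25) show that $f$ decreases by at least

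$$\big(\tfrac1{12}-\tfrac1{144}-\tfrac1{96}-\tfrac1{48}\big)\sigma\tau^3\ge\mu\bar\tau^2/24.$$

By A2, there are at most $1+24\Delta\max\{\mu\epsilon_g^{-2},\,576L^2\mu^{-3}\}$ iterations. Since

$$\min\{\epsilon_H,\sqrt{24L\epsilon_g}\}\le\mu\le\sqrt{24L\epsilon_g}+48\beta,$$

we obtain (24). □

**Corollary 2** *Suppose that A1 and A2 hold, and let the oracle have accuracy $(\nu,\delta)$.*

*(a) If $\epsilon_g\ge56\,\delta_*$ and $\epsilon_H\ge104\sqrt{nL\delta_*}$, a deterministic version of Algorithm 1 returns a point satisfying (1). It uses $\mathcal O(nT)$ gradients if $\delta_*=\delta$, and $\mathcal O(n^2T)$ values otherwise.*

*(b) If $n\ge3$, $\epsilon_g\ge48\,\delta$ and $\epsilon_H\ge Cn^{1/4}\sqrt{L\delta}$, a randomized version does so with $\mathcal O(nT)$ gradients, with probability at least $1-Te^{-n}$.*

*Proof* For (a), use the part of Lemma 4 that corresponds to the minimum in (20), so that $\hat\delta\le\frac76\delta_*$. For (b), use Lemma 5 with a fresh rotation at each iteration and take a union bound. Then apply Theorem 4. □

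*Remark 4* If $\beta\le\sqrt{L\epsilon_g}$, the last term of (24) can be dropped, and the gradient versions keep the complexity $\mathcal O(n\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ of [10]. In the usual case $\epsilon_g=\epsilon_H^2/L$, forward differences therefore tolerate gradient errors of order $\epsilon_H^2/(nL)$ at no extra order of cost. By Theorem 3, under (18) and for $\Delta\ge(\log N)^C\epsilon_H^3/L^2$, no deterministic gradient-only method tolerates more, apart from a power of $\log N$. The random simplex tolerates errors $\sqrt n$ times larger.

## 5 Conclusion

We have shown that the factor $\sqrt n$ in the Hessian error bound of [10] is inherent to deterministic methods that make at most $\exp(n^c)$ calls, up to powers of $\log N$. Under worst-case evaluation errors, and for a large enough initial gap, it fixes the second-order accuracy that such methods can guarantee. The dimension factor is $n^{1/2}$ with gradients and $n^{3/4}$ with values, and finite-difference CNM attains both. For higher derivatives, the exponents are the harmonic sums of Theorem 2. A randomly rotated simplex removes the factor from the truncation error.

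We have not determined the correct power of $\log N$. In addition, Algorithm 1 needs $L$ and the error levels as input, and we do not know whether the line search of [10] can be adapted to reach the same accuracy without them.
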